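# An Approximation Threshold for Distributed Maximum Link Scheduling with Inexact Link Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum link scheduling problem asks for a largest subset of $m$ wireless links that can transmit together under SINR constraints. For uniform power in the plane with path-loss exponent $\alpha>2$, Pei and Vullikanti gave a distributed constant-factor approximation whose running time is polylogarithmic in $m$ and in the ratio $\Delta$ of the longest to the shortest possible link. They assume that each link has an estimate of its own length.

We determine how far this assumption can be relaxed. If the estimates are accurate within a factor $K\le\Delta$, the threshold for fast approximation is, up to constants,
$$\Lambda=\min\{K^\alpha,\ K^2\log(2\Delta/K)\}.$$
The Pei–Vullikanti algorithm attains ratio $O(\Lambda)$. For a constant $c>0$, any ratio $\rho<c\Lambda$ requires $\Omega(m/(\rho^2\log^2 m))$ slots. This lower bound holds for all randomized protocols with $O(\log^2 m)$-bit messages, even with identifiers, shared randomness, threshold carrier sensing, full duplex, and unrestricted power control during scheduling. It is tight up to polylogarithmic factors in $m$ and $\Delta$. In particular, when $\Delta$ is at most quasi-polynomial in $m$, a constant ratio is attainable in polylogarithmic time if and only if $K=O(1)$.

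## I. Introduction

In the *Maximum Link Scheduling* problem we are given a set $L$ of sender–receiver pairs and must select as many as possible for simultaneous transmission. In the SINR model, a transmission succeeds when its signal exceeds the noise plus the sum of all other signals by a fixed factor. We study the version MaxLSP$^{\mathrm U}$, in which the selected links send their data at a common power.

Pei and Vullikanti [1] showed that the nodes can compute a constant-factor approximation over the wireless channel itself. Their algorithms take $O(g(L)\log^c m)$ slots, where $g(L)\approx\log\Delta$ is the link diversity and $c\in\{1,2,3\}$ depends on the radios. They give priority to short links, and each link sets its sensing threshold according to its length. For this purpose the model supplies every link with a length estimate, whose accuracy is left unspecified.

In practice such an estimate may be stale or coarse. Measuring every link separately can take $m$ slots, but a scheduler only needs to find enough short links. One might hope that carrier sensing, which tests many transmitters at once, finds them quickly. We show that it does not.

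### A. Contributions

Let every link know its length within a factor $K$, and let $\Lambda=\min\{K^\alpha,K^2\log(2\Delta/K)\}$. All results concern links in the plane with $\alpha>2$, in the model of Section III.

(1) *A polynomial lower bound for general protocols.* Every $T$-slot protocol with $B$-bit messages has approximation ratio
$$\Omega\Big(\min\Big\{\Lambda,\ \sqrt{\tfrac{m}{T(B+\log^2m)}}\Big\}\Big)$$
(Theorem IV.1). Full duplex and adaptive power, which each save a logarithmic factor in [1], are allowed. The hard instances contain very tight clusters of nodes. If the radios have finite precision, polynomial spacing suffices, and the nodes may even know their own coordinates (Proposition V.3).

(2) *The threshold is $\Theta(\Lambda)$.* Run on the estimates, the algorithm of [1] has ratio $O(\Lambda)$ (Theorem VI.1). Thus, for $K=m^{o(1)}$ and polylogarithmic messages, no protocol running for $m^{1-\Omega(1)}$ slots improves on it by more than a constant factor. With no estimates ($K=\Delta$) the threshold is $\Theta(\Delta^2)$, which is exponential in the link diversity.

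(3) *The time bound is nearly tight.* Ratio $O(\rho)$ is attainable without estimates in $1+m/\rho^2$ slots, up to polylogarithmic factors in $m$ and $\Delta$. Half-duplex radios with one power level and one-bit messages suffice (Theorem VII.1).

### B. Key Challenges

*Hiding the short links.* The length of a link depends on both of its ends. We give each end two possible locations and make just one of the four combinations short. Finding a short link then means finding a common element of two sets, one held by the senders and the other by the receivers. A single length scale gives only the bound $K^2$. To reach $\Lambda$ we nest many scales, so that long links interfere strongly across scales while short links do not.

*Bounding the information carried by a slot.* There is no small cut between senders and receivers. In one slot, $m$ senders choose real-valued powers and $m$ receivers test thresholds of their own choosing. We show that a slot on our instances can nevertheless be simulated with $O(B+\log^2m)$ bits per cluster.

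### C. Organization

Section II reviews related work and Section III defines the model. Section IV presents the hard instances, and Section V completes the lower bound. Sections VI and VII give the upper bounds. Proofs of the technical lemmas are in the appendices.

## II. Related Work

Centralized constant-factor approximations for MaxLSP$^{\mathrm U}$ appear in [2], [3]. Dinitz [4] applied no-regret learning to the distributed problem, and Ásgeirsson and Mitra [5] obtained a constant ratio in this way. These algorithms rely on feedback about the success of transmissions, and their convergence bounds are polynomial in $m$. Our lower bound grants such acknowledgements for free. The closest work to ours is [1], which obtains polylogarithmic time from carrier sensing and length estimates. Halldórsson and Mitra [6] also select links distributedly, one length class at a time.

For the problem of scheduling *all* links, Halldórsson and Mitra [7] prove an $\Omega(\log m)$ lower bound by a symmetry argument. They match it with an $O(\log m)$-approximation that, under uniform power, needs no knowledge of distances. Our results show that fast one-shot selection has no such guarantee. Polynomial lower bounds are known for SINR broadcast [8], [9]. We know of no earlier superlogarithmic lower bound on the number of slots needed to approximate MaxLSP$^{\mathrm U}$, and of no earlier study of inexact lengths for this problem.

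Several of our tools are standard. Reductions from set disjointness are common in wired models [10]. Lemma IV.3 adapts the information-complexity proof of Bar-Yossef et al. [11] to many instances with small success probability; for one instance, see Braverman and Moitra [12]. Simulating real threshold tests by a greater-than protocol is due to Nisan [13]. The $K^\alpha$ half of Lemma VI.3 is a form of signal strengthening [3], and nested scales appear in an example of [7, Section 5].

## III. Preliminaries and Definitions

**Table I. Notation.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $x(l),r(l)$ | sender, receiver of $l$ | $m$ | bound on the number of links |
| $d(l)$ | length of $l$ | $\Delta$ | $d_{max}/d_{min}$ |
| $\hat d(l)$ | estimate of $d(l)$ | $K$ | accuracy of the estimates |
| $\alpha$ | path-loss exponent | $\beta$ | SINR threshold |
| $P,N$ | data power, noise | $T,B$ | slots, bits per message |

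Each link has its own two nodes, and all nodes occupy distinct points of the plane. Lengths lie in $[d_{min},d_{max}]$. We fix $\alpha>2$, $\beta>1$ and $\phi>0$; hidden constants depend only on these. As in [1], links are bounded away from the maximum range: $P/d_{max}^\alpha\ge(1+\phi)\beta N$, with $N>0$. Logarithms are binary and $m\ge2$.

**Wireless Interference.** A set $S$ of links is *independent* if every $l\in S$ satisfies
$$\sum_{l'\in S\setminus\{l\}}\Big(\frac{d(l)}{d(x(l'),r(l))}\Big)^\alpha\le\frac1\beta-\frac{N d(l)^\alpha}{P}.\tag{1}$$
The right side lies between $\varepsilon_0:=\phi/(\beta(1+\phi))$ and $1/\beta$. A largest independent subset of $L$ is denoted by $OPT(L)$.

**Length Estimates.** All nodes know $\alpha,\beta,\phi,P,N,d_{min},d_{max}$, a bound $m\ge|L|$, and a number $K\in[1,\Delta]$. Both ends of a link $l$ know its unique label in $\{1,\dots,m\}$ and an estimate with
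$$d(l)\le\hat d(l)\le\min\{Kd(l),d_{max}\}.$$
An estimate with two-sided error $\sqrt K$ takes this form after scaling and capping. When $K=\Delta$, all estimates may equal $d_{max}$ and carry no information.

**Distributed Computing Model.** In each synchronous slot, every node $v$ chooses a power $p_v\ge0$, a message of at most $B$ bits, and a threshold $\theta_v$. It learns whether
$$N+\sum_{w\ne v}p_w\,d(w,v)^{-\alpha}\ge\theta_v .$$
It also *decodes* node $w$, and obtains its message, if
$$p_w\,d(w,v)^{-\alpha}\ge\beta\Big(N+\sum_{w'\ne v,w}p_{w'}\,d(w',v)^{-\alpha}\Big).$$
Since $\beta>1$, only a strictly strongest signal can be decoded. Local computation is unrestricted.

**Node Capabilities.** A *strong* protocol may use arbitrary powers, listen while transmitting, and use shared randomness. Each sender is also told, for free, whether its own receiver decoded it. A *weak* protocol uses only the powers $0$ and $P$, one-bit messages and private randomness, and a transmitting node learns nothing.

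**Approximation Ratio.** After $T$ slots, each sender decides whether to transmit at power $P$ in a final *data slot*, in which all receivers are silent. The *value* of the execution is the number of links whose receiver then decodes its sender. These links form an independent set. A protocol has *ratio* $\rho$ if its expected value is at least $|OPT(L)|/\rho$ on every instance. In particular, our lower bound does not require all selected links to succeed.

## IV. Lower Bound: Overview

**Theorem IV.1 (Lower Bound).** *There is a constant $c>0$ such that, for all $m$, all $T,B\ge1$ and all $1\le K\le\Delta$, every strong $T$-slot protocol has ratio at least*
$$c\cdot\min\Big\{\Lambda,\ \sqrt{\frac{m}{T(B+\log^2m)}}\Big\}.$$
*This holds even on instances with at least $m/2$ links.*

This section describes the instances and the communication problem they encode. Section V gives the reduction.

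### A. The Hard Instances

Fix a constant $\sigma\ge2$ with
$$(4/\sigma)^\alpha\sum_{y\in\mathbb Z^2\setminus\{0\}}\|y\|^{-\alpha}\le\varepsilon_0/2 .$$
The series converges because $\alpha>2$. Put
$$h=1+\lfloor\log_4(\Delta/K)\rfloor,\qquad \nu=\Big\lfloor\frac K{16\sigma}\Big\rfloor,\qquad k_{max}=\min\Big\{h\nu^2,\Big\lfloor\frac{\varepsilon_0}2\Big(\frac K{64}\Big)^\alpha\Big\rfloor\Big\}.$$
Since $h\ge\frac13\log(2\Delta/K)$, we have $k_{max}=\Omega(\Lambda)$ once $K$ exceeds a suitable constant $K_0$.

For each *level* $t=0,\dots,h-1$, let $u_t=4^td_{min}$ and $R_t=Ku_t/16$. The *sites* of level $t$ are the $\nu^2$ points of
$$(R_t,R_t)+\sigma u_t\{0,\dots,\nu-1\}^2.$$
Given $1\le k\le k_{max}$, choose any $k$ sites. The $j$th chosen site $z=(z_1,z_2)$, of level $t$, defines *gadget* $j$, which has four *anchors*:
$$x_j^1=z,\qquad r_j^1=z+(u_t,0),\qquad x_j^0=(-z_1,z_2),\qquad r_j^0=(z_1,-z_2).$$

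Each gadget has $n=\lfloor m/k\rfloor$ links. An instance is specified by two bit vectors $a,b\in\{0,1\}^{[k]\times[n]}$, a scale $\lambda\in[1,2]$, and an offset $0<\delta\le d_{min}/(2n)$. The link $e=(j,i)$ has label $(j-1)n+i$, estimate $Ku_t$, and endpoints
$$x(e)=\lambda x_j^{a_e}+(\delta i,0),\qquad r(e)=\lambda r_j^{b_e}+(\delta i,0).$$
We call $e$ *short* if $a_e=b_e=1$, and *long* otherwise. Labels and estimates do not depend on $a$, $b$, $\lambda$ or $\delta$.

**Lemma IV.2 (Geometry).** *All lengths and estimates are admissible. Moreover, the following hold, also for $\delta=0$:*

1. *a set of short links from distinct gadgets is independent;*
2. *an independent set contains at most $1+5^\alpha$ long links.*

The proof is in Appendix A. By this lemma, a protocol achieves more than a constant value only by finding short links.

### B. The Communication Problem

We draw $(a,b)$ from a distribution $\mu$ defined by the following independent choices.

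- For each gadget $j$, let $s_j=0$ with probability $1/2$. Otherwise let $s_j$ be uniform in $[n]$.
- For each link $e$, choose a uniform side $\tau_e\in\{\mathrm A,\mathrm B\}$ and a uniform bit $\xi_e$.

If $e=(j,s_j)$, set $(a_e,b_e)=(1,1)$. Otherwise set $(a_e,b_e)=(\xi_e,0)$ when $\tau_e=\mathrm A$, and $(a_e,b_e)=(0,\xi_e)$ when $\tau_e=\mathrm B$. By Lemma IV.2,
$$\mathbb E_\mu|OPT(L)|\ge k/2.\tag{2}$$

**Lemma IV.3 (Finding Short Links).** *Let Alice hold $a$ and Bob hold $b$, where $(a,b)\sim\mu$. Suppose they exchange $\Gamma$ bits using public coins, and the transcript and coins determine a set $W$ of at most $2k$ links. Then the expected number of short links in $W$ is at most $(8k+16\Gamma)/n$.*

This lemma is also proved in Appendix A.

## V. Lower Bound: Two-Party Simulation

Fix a strong protocol, and regard its data slot as slot $T+1$. Alice will simulate the senders and Bob the receivers.

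### A. The Limit Execution

We first let the clusters shrink. Write $i_v$ for the second index of the link containing node $v$. In the *limit execution*, the observations of a node $v$ are defined by two rules.

- **Rule 1.** Suppose another node with the same anchor uses positive power. Then $v$ senses power above its threshold. It decodes $w$ exactly when $w$ has the same anchor and
$$p_w|i_w-i_v|^{-\alpha}>\beta\sum_{w'}p_{w'}|i_{w'}-i_v|^{-\alpha},$$
where $w'\ne v,w$ ranges over the nodes with that anchor.
- **Rule 2.** Otherwise, $v$ applies the tests of Section III with $\delta=0$, omitting the silent nodes that share its anchor.

Acknowledgements are determined by the decoding events as usual.

**Lemma V.1 (Limit).** *There are $\lambda\in[1,2]$ and $0<\delta\le d_{min}/(2n)$ such that, for every $(a,b)$, the real and limit executions coincide with probability at least $1-1/m$.*

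The proof is in Appendix B. We fix these values of $\lambda$ and $\delta$.

### B. Simulating a Slot

We use the following result of Nisan [13]. With public coins, two parties can compare two $\ell$-bit integers, with error probability at most $\eta$, by exchanging $O(\log\ell+\log(1/\eta))$ bits.

**Lemma V.2 (Simulation).** *Let $T\le m$. There is a public-coin protocol with $\Gamma=O(Tk(B+\log^2m))$ bits whose transcript determines a set $W$ of at most $2k$ links. For every $(a,b)$, with probability at least $1-1/m$, the set $W$ consists exactly of the links that succeed in the data slot of the limit execution.*

*Proof.* All random tapes of the nodes are made public. Inductively, Alice knows the observations of all senders, and hence their next actions. Bob knows the same for the receivers. We describe how the receivers' observations in the next slot are computed. Those of the senders are computed symmetrically.

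Consider one of the $2k$ receiver anchors $y$. Alice computes the total power $U$ arriving at $\lambda y$ from the senders, and the largest single contribution $M$. She announces the label and message of a sender that attains $M$.

Let $v$ be a receiver with anchor $y$. Bob can tell whether Rule 1 applies to $v$, and if it does, he evaluates it alone. Otherwise he computes the total power $U'_v$ arriving from other receivers, and the largest single contribution $M'_v$. The observations of $v$ are then decided by three tests:
$$\begin{aligned}
U&\ge\theta_v-N-U'_v&&\text{(sensing)},\\
(1+\beta)M-\beta U&\ge\beta(N+U'_v)&&\text{(decoding the strongest sender)},\\
-\beta U&\ge\beta(N+U'_v)-(1+\beta)M'_v&&\text{(decoding the strongest receiver)}.
\end{aligned}$$
In each test, the left side is known to Alice and *does not depend on $v$*, while the right side is known to Bob. For each of the three tests, Bob sorts his at most $n$ right sides. A binary search with $O(\log m)$ comparisons then settles the test for all receivers at $y$.

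These comparisons involve arbitrary real numbers. However, given the coins and the transcript so far, Alice's number is a function of $a$. It therefore belongs to a sorted list of at most $2^m$ reals that both parties can compute. Alice replaces her number by its rank. Bob replaces his by the rank of the first entry that is at least as large, or by $2^m+1$ if there is none. This preserves the outcome, and Nisan's protocol now applies.

The whole simulation makes $O(Tk\log m)=m^{O(1)}$ comparisons. Hence $O(\log m)$ bits per comparison make the total error probability at most $1/m$. If errors produce inconsistent outcomes, the parties resolve them arbitrarily and continue.

Finally, Bob announces whether the receiver with the announced label has anchor $y$ and decoded its sender. No other sender can be decoded at $y$, so these bits determine all acknowledgements. Let $W$ be the set of links acknowledged in slot $T+1$. It contains at most one link per receiver anchor. Each of the $4k$ anchors costs $O(B+\log^2m)$ bits per slot. ∎

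### C. Proof of Theorem IV.1

Every ratio is at least $1$. By taking $c$ small, we may therefore assume that $K>K_0$ and $T(B+\log^2m)\le m$. Set
$$k=\min\Big\{k_{max},\ \Big\lfloor\sqrt{m/(T(B+\log^2m))}\Big\rfloor\Big\}.$$
Then $n\ge m/(2k)$, so there are at least $m/2$ links. Also, the protocol of Lemma V.2 satisfies $(8k+16\Gamma)/n=O(1)$.

Draw $(a,b)$ from $\mu$ and consider the limit execution. In the data slot, Rule 2 applies to every receiver, so the successful links are independent at $\delta=0$. By Lemma IV.2, at most $1+5^\alpha$ of them are long. By Lemmas IV.3 and V.2, the expected number of successful short links is at most $(8k+16\Gamma)/n+1$. By Lemma V.1, passing to the real execution adds at most $1$ to the expected value.

The expected value is therefore $O(1)$. By (2), a protocol of ratio $\rho$ has expected value at least $k/(2\rho)$. Hence $\rho=\Omega(k)$. ∎

### D. Radios with Finite Precision

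The offset in Lemma V.1 depends on the protocol and may be very small. This is needed only because the tests of Section III are exact.

**Proposition V.3 (Finite Precision).** *Let $0<\eta\le1$. Suppose an adversary decides every sensing or decoding test, including those of the data slot, whose two sides are within a factor $1+\eta$. Then Theorem IV.1 holds on instances whose nodes are pairwise $\Omega(\eta d_{min}/m)$ apart, even if every node knows its own coordinates.*

*Proof.* Take $\lambda=1$ and $\delta=c'\eta d_{min}/n$ for a small constant $c'$. The adversary answers each test as if the distance between every sender and every receiver were the distance between their anchors. Anchors are at least $d_{min}$ apart (Appendix A), so this changes each received power by a factor of at most $\sqrt{1+\eta}$ in either direction. The answers are therefore legal.

Lemma V.2 applies to this execution with Rule 1 omitted. Indeed, each party knows the positions of its own nodes and computes $U'_v$ and $M'_v$ from them. The data slot again behaves as at $\delta=0$. The proof of Theorem IV.1 now goes through without Lemma V.1. ∎

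## VI. Distributed Algorithm with Length Estimates

**Theorem VI.1 (Performance with Estimates).** *There is a weak protocol that runs in $O(\log(2\Delta)\log^3m)$ slots and, with probability at least $1-1/m$, selects an independent set of size $\Omega(|OPT(L)|/\Lambda)$. Only the senders need their estimates.*

We use the half-duplex, fixed-power algorithm of [1]. In that algorithm only senders act, and $m$ serves only as an upper bound.

**Theorem VI.2 ([1, Theorem VI.1]).** *If every sender knows the length of its link, then a weak protocol run by the senders alone selects, in $O(\log(2\Delta)\log^3m)$ slots and with probability at least $1-1/m$, an independent set of size $\Omega(|OPT(L)|)$.*

Define the *stretched* instance $\hat L$ by moving each receiver $r(l)$ along the ray from $x(l)$ to the point $\hat r(l)$ at distance $\hat d(l)$ from $x(l)$.

**Lemma VI.3 (Stretching).** $|OPT(\hat L)|=\Omega(|OPT(L)|/\Lambda)$.

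The proof is in Appendix C.

*Proof of Theorem VI.1.* The senders run the protocol of Theorem VI.2 with their estimates in place of their lengths. This is an execution on $\hat L$. With probability at least $1-1/m$, it yields a set $S$ that is independent in $\hat L$ and, by Lemma VI.3, has the required size.

It remains to show that $S$ is independent in $L$. For distinct $l,l'\in S$, let $D=d(x(l'),\hat r(l))$. Independence in $\hat L$ gives $D\ge\hat d(l)$, and so
$$d(x(l'),r(l))\ge D-(\hat d(l)-d(l))\ge D\cdot d(l)/\hat d(l).$$
Thus no term on the left of (1) grows when we return from $\hat L$ to $L$. The right side does not shrink. ∎

## VII. Distributed Algorithm without Length Estimates

**Theorem VII.1 (Performance without Estimates).** *For every $\rho\ge1$ there is a weak protocol that uses no estimates, has ratio $O(\rho)$, and runs in*
$$O\big((m/\rho^2)\log(m\log(2\Delta))+\log(2\Delta)\log^3m\big)$$
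*slots. The selected set is independent with probability at least $1-1/m$.*

The protocol measures a random sample of the links and schedules only those. Its analysis uses a version of the Affectance Constraint lemma of [1], whose short proof we include in Appendix C.

**Lemma VII.2 (Blocking).** *There is a constant $C_1\ge1$ such that, for every independent set $S$ and every finite point set $Y$, at most $C_1|Y|$ links $l\in S$ satisfy $\sum_{y\in Y}(d(l)/d(y,x(l)))^\alpha>\varepsilon_0$.*

### A. Probing

In a *probe with rate $q$*, each receiver becomes active independently with probability $q$. The active receivers transmit at power $P$ throughout the probe, and all senders listen.

During the first $\lceil\log m\rceil$ slots, the active receivers send their labels bit by bit. The transmitting set is fixed, so a sender decodes either the same node in every slot or no node at all. If a sender reads its own label, we call its link *measured*.

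The total power $U$ sensed by the sender of a measured link $l$, including noise, satisfies $P/d(l)^\alpha\le U\le2P/d(l)^\alpha$. In $O(\log\log(4\Delta))$ further slots, the sender finds by binary search the least integer $i\ge0$ with $U\ge P/(2^id_{min})^\alpha$. Then $2^{i-1}d_{min}\le d(l)\le2^{i+1}d_{min}$. Hence $\min\{2^{i+1}d_{min},d_{max}\}$ is an estimate accurate within a factor $4$.

### B. Proof of Theorem VII.1

Consider all rates $q\in\{\frac12,\frac14,\dots\}$ with $q\ge1/(8C_1m)$. For each rate, run $\lceil1/(q\rho)\rceil$ probes if $q\ge\rho/(8C_1m)$, and one probe otherwise. This makes $O(m/\rho^2+\log m)$ probes. Then apply Theorem VI.1, with $K\le4$, to the set $L'$ of measured links. The running time is as stated.

Let $k=|OPT(L)|\ge1$. It suffices to show that $\mathbb E|OPT(L')|\ge k/(8\rho)$.

Suppose $k<\rho$. Some rate satisfies $\frac14<q|L|\le\frac12$. In a probe with this rate, exactly one receiver is active with probability at least $q|L|(1-q|L|)\ge\frac18$. Its link is then measured, which suffices.

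Suppose $k\ge\rho$, and take the rate with $k/(8C_1m)<q\le k/(4C_1m)$. In a probe with active set $Y$, call $l$ *clear* if
$$\sum_{y\in Y\setminus\{r(l)\}}\big(d(l)/d(y,x(l))\big)^\alpha\le\varepsilon_0.$$
A clear link whose receiver is active is measured, and these two events are independent.

By Lemma VII.2, the expected number of links of $OPT(L)$ that are not clear is at most $C_1qm\le k/4$. So at least $k/2$ links of $OPT(L)$ are each clear with probability at least $\frac12$. Each of these is measured in some probe with probability at least
$$1-(1-q/2)^{1/(q\rho)}\ge1-e^{-1/(2\rho)}\ge\frac1{4\rho}.$$
The measured links of $OPT(L)$ are independent, and the claim follows. ∎

Combining Theorems IV.1, VI.1 and VII.1 gives the trade-off.

**Corollary VII.3 (Trade-off).** *Let $\log(2\Delta)\le m$, $1\le B\le\log^2m$, and $T\ge C\log(2\Delta)\log^3m$ for a sufficiently large constant $C$. For strong and for weak protocols alike, the best ratio $\rho^*$ attainable in $T$ slots satisfies*
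$$\Omega\Big(\min\Big\{\Lambda,\ 1+\sqrt{\tfrac{m}{T\log^2m}}\Big\}\Big)\le\rho^*\le O\Big(\min\Big\{\Lambda,\ 1+\sqrt{\tfrac{m\log m}{T}}\Big\}\Big).$$

## VIII. Conclusion

The length estimates in the model of Pei and Vullikanti are essential. For estimates of accuracy $K=m^{o(1)}$, their algorithm has the best possible ratio, up to a constant, among all protocols with polylogarithmic messages that run in $m^{1-\Omega(1)}$ slots. A factor $\log^{3/2}m$ remains between the time-dependent terms of Corollary VII.3. Our lower bound also uses worst-case estimation errors, and we have not determined the threshold for independent random errors.

## Appendix A. Appendix to Section IV

### A. Proof of Lemma IV.2

Since $k_{max}\ge1$, we have $K\ge16\sigma\ge32$. Both coordinates of a level-$t$ anchor have absolute value in $[R_t,2R_t]$, and $R_{t+1}=4R_t$. Anchors in different quadrants or different levels are therefore at least $2R_0\ge d_{min}$ apart. Distinct anchors in the same quadrant and level $t$ are at least $u_t\ge d_{min}$ apart. Offsets differ by at most $d_{min}/2$. Hence two nodes with distinct anchors $y,y'$ are at distance between $\frac12\lambda d(y,y')$ and $\frac32\lambda d(y,y')$.

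The two ends of a link have the same offset, so a short link of level $t$ has length $\lambda u_t$. The three kinds of long link have lengths $2\lambda z_2$, $\lambda(2z_1+u_t)$ and $2\lambda\|z\|$, all of which lie in $[2\lambda R_t,6\lambda R_t]$. Thus every level-$t$ length lies in $[u_t,Ku_t]\subseteq[d_{min},d_{max}]$, and the estimate $Ku_t$ is admissible.

(1) Consider a short link with site $z$ of level $t$. A short link with another site $z'$ contributes at most
$$\big(2u_t/d(z',z+(u_t,0))\big)^\alpha$$
to the left side of (1).

If $z'$ has level $t$, the denominator is at least $d(z',z)/2$. By the choice of $\sigma$, these terms sum to at most $\varepsilon_0/2$.

If $z'$ has another level, the second coordinates differ by at least $R_t/2$, so the term is at most $(64/K)^\alpha$. Since $k\le k_{max}$, these terms also sum to at most $\varepsilon_0/2$. Hence (1) holds.

(2) Among the long links of an independent set, choose one, $l$, of highest level $t$. The anchors of all these links lie in $[-2R_t,2R_t]^2$, so their senders are within $9\lambda R_t$ of $r(l)$. Since $d(l)\ge2\lambda R_t$, each of the other long links contributes at least $5^{-\alpha}$ to the left side of (1). That side is less than $1$. ∎

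### B. Proof of Lemma IV.3

Let
$$H^2(Q,Q')=\tfrac12\sum_\omega\big(\sqrt{Q(\omega)}-\sqrt{Q'(\omega)}\big)^2=1-\sum_\omega\sqrt{Q(\omega)Q'(\omega)}$$
be the squared Hellinger distance; $H$ is a metric. We use the following inequality [11, Lemma 6.2]. If $\xi$ is a uniform bit and $X$ has law $Q_\xi$ given $\xi$, then $I(\xi;X)\ge H^2(Q_0,Q_1)$.

Also, summing $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ over an event $E$ gives
$$Q(E)\le2Q'(E)+4H^2(Q,Q').\tag{3}$$

It suffices to prove the lemma for each fixed value of the coins. Let $\Pi$ be the transcript, and put $I_e=I(\xi_e;\Pi\mid s,\tau)$. The bits $\xi_e$ are independent given $(s,\tau)$, so
$$\sum_eI_e\le I(\xi;\Pi\mid s,\tau)\le\Gamma.$$

Fix $e=(j,i)$. Let $Z$ consist of all $s_{j'}$ with $j'\ne j$ and all $\tau_{e'}$ with $e'\ne e$. For bits $x,y$, let $Q^{xy}$ be the law of $(Z,\Pi)$ when the input is drawn conditioned on $s_j=0$ and $(a_e,b_e)$ is then overwritten by $(x,y)$.

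For each side, the event that $s_j=0$ and $\tau_e$ equals that side has probability $\frac14$. Moreover, $\xi_e$ is independent of $(s,\tau)$. Hence
$$I_e\ge\tfrac14\big(H^2(Q^{00},Q^{10})+H^2(Q^{00},Q^{01})\big).$$

Given $Z$ and $s_j=0$, Alice's remaining bits are independent of Bob's. The inputs that produce a given transcript form a rectangle. Therefore $Q^{xy}(\omega)=f_x(\omega)g_y(\omega)$ for some nonnegative functions $f_x,g_y$. It follows that $Q^{00}Q^{11}=Q^{10}Q^{01}$ pointwise. By the triangle inequality,
$$H^2(Q^{00},Q^{11})=H^2(Q^{10},Q^{01})\le8I_e.$$

Now $Q^{11}$ is the law of $(Z,\Pi)$ given $s_j=i$. Also, $Q^{00}$ is its law given the event $\{s_j=0,\ \xi_e=0\}$, which has probability $\frac14$. By (3),
$$\Pr[e\in W\mid s_j=i]\le2Q^{00}(e\in W)+32I_e\le8\Pr[e\in W]+32I_e.$$
Multiply by $\Pr[s_j=i]=1/(2n)$ and sum over $e$. Since $|W|\le2k$, the expected number of short links in $W$ is at most $(16k+32\Gamma)/(2n)$. ∎

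## Appendix B. Appendix to Section V

### Proof of Lemma V.1

Fix all random tapes. The action of a node is determined by its role, label, estimate and past observations, and these take finitely many values. So all powers and thresholds come from a finite set that does not depend on $a$, $b$, $\lambda$ or $\delta$.

Consequently, every test under Rule 2 has the form $\lambda^{-\alpha}A\ge A'$, where $(A,A')$ belongs to a finite set independent of $\lambda$. Here $A'=\theta_v-N$ for sensing and $A'=\beta N$ for decoding. Call $\lambda$ *good* if $\lambda^{-\alpha}A\ne A'$ for all such pairs with $A\ne0$. All but finitely many values of $\lambda$ are good.

Let $\lambda$ be good and fix $(a,b)$. We show by induction on the slots that the two executions coincide for all sufficiently small $\delta$. Suppose that the nodes take the same actions in both executions in the current slot, and consider a node $v$.

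*Rule 1 applies.* As $\delta\to0$, the power that $v$ receives from its own cluster tends to infinity, while the power from other clusters stays bounded. So eventually $v$ senses power above its threshold and decodes no node of another cluster. For a node $w$ of its own cluster, multiplying the decoding test by $\delta^\alpha$ gives
$$p_w|i_w-i_v|^{-\alpha}-\beta\sum_{w'}p_{w'}|i_{w'}-i_v|^{-\alpha}\ge\beta\delta^\alpha\big(N+\text{power from other clusters}\big).$$
The right side is positive and tends to zero. For small $\delta$, the test therefore holds exactly when the left side is positive, as in Rule 1.

*Rule 2 applies.* Both sides of each test are continuous at $\delta=0$, so the outcome is eventually that of the limit unless the limit is a tie. Since $\lambda$ is good, a tie requires $A=A'=0$. This is impossible for decoding, because $N>0$. For sensing, $A=0$ means that all other nodes are silent, and then the test does not depend on $\delta$.

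This completes the induction. By Fubini's theorem, some $\lambda\in[1,2]$ is good for almost all tapes. For this $\lambda$ and each of the finitely many inputs $(a,b)$, bounded convergence shows that the probability of disagreement tends to zero with $\delta$. ∎

## Appendix C. Appendix to Sections VI and VII

We first move the SINR condition from the receiver to the sender. Let $S$ be independent and put $\kappa=\beta^{1/\alpha}-1$. For distinct $l,l'\in S$, inequality (1) gives $d(x(l'),r(l))\ge\beta^{1/\alpha}d(l)$. By the triangle inequality,
$$d(x(l'),x(l))\ge(1-\beta^{-1/\alpha})\,d(x(l'),r(l))\ge\kappa\,d(l).\tag{4}$$
Substituting the first inequality of (4) into (1) gives
$$\sum_{l'\in S\setminus\{l\}}\Big(\frac{d(l)}{d(x(l'),x(l))}\Big)^\alpha\le\kappa^{-\alpha}.\tag{5}$$

### A. Proof of Lemma VI.3

Let $S=OPT(L)$. For distinct $l,l'\in S$, define
$$f(l',l)=\min\big\{1,\ \big(\hat d(l)/d(x(l'),x(l))\big)^\alpha\big\},$$
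and let $F$ be the sum of $f$ over all ordered pairs. By (5), $F\le(K/\kappa)^\alpha|S|$.

For a second bound, fix $l'$. For $0\le i\le\log\Delta$, put $d_i=2^id_{min}$, and let $S_i$ be the links of $S$ with length in $[d_i,2d_i)$. Their estimates are at most $K_id_i$, where $K_i=\min\{2K,\Delta/2^i\}\ge1$.

By (4), the senders of $S_i$ are $\kappa d_i$-separated. So for each integer $p\ge0$, only $O(4^pK_i^2)$ of them lie within distance $2^pK_id_i$ of $x(l')$. Summing over rings and using $\alpha>2$,
$$\sum_{l\in S_i\setminus\{l'\}}f(l',l)=O\Big(K_i^2\sum_{p\ge0}2^{(2-\alpha)p}\Big)=O(K_i^2).$$
At most $\log(2\Delta/K)$ indices $i$ satisfy $2^i\le\Delta/K$, and each has $K_i^2\le4K^2$. The remaining terms $K_i^2$ form a geometric series with sum $O(K^2)$. Thus $F=O(K^2\log(2\Delta/K)\,|S|)$. Together, the two bounds give $F\le C_2\Lambda|S|$ for a constant $C_2\ge1$.

Let $\varepsilon_1=2^{-\alpha}\varepsilon_0$. Sample each link of $S$ independently with probability $q=\varepsilon_1/(2C_2\Lambda)$. Discard a sampled link $l$ if the sum of $f(l',l)$ over the other sampled links exceeds $\varepsilon_1$. By Markov's inequality, the expected number of remaining links is at least
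$$q|S|-q^2F/\varepsilon_1\ge q|S|/2.$$

For distinct remaining links, $f(l',l)<2^{-\alpha}$. So $f$ is not truncated, and $d(x(l'),x(l))\ge2\hat d(l)$. This gives $d(x(l'),\hat r(l))\ge d(x(l'),x(l))/2$. In $\hat L$, the left side of (1) is therefore at most $2^\alpha\varepsilon_1=\varepsilon_0$. Since $\hat d(l)\le d_{max}$, the remaining links are independent in $\hat L$. ∎

### B. Proof of Lemma VII.2

We follow the packing argument of [1]. Let $C_1=\lceil(2/\kappa)^\alpha/\varepsilon_0\rceil$. Process the points $y\in Y$ in turn, and assign to $y$ the $C_1$ unassigned links of $S$ whose senders are nearest to it. If the links run out, then $|S|\le C_1|Y|$ and we are done.

Otherwise, let $l$ be a link that is never assigned. Every link $l'$ assigned to $y$ has $d(x(l'),y)\le d(x(l),y)$, and hence $d(x(l'),x(l))\le2d(y,x(l))$. By (5),
$$C_12^{-\alpha}\sum_{y\in Y}\Big(\frac{d(l)}{d(y,x(l))}\Big)^\alpha\le\kappa^{-\alpha}.$$
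The sum is therefore at most $\varepsilon_0$ for every link except possibly the $C_1|Y|$ assigned ones. ∎
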